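# The multicollinearity of regression games

Claude

*Autonomous unpublished manuscript*

**Abstract** When the players are arbitrary finite groups of regressors, every monotone game is a limit of regression games. We ask how collinear the regressors have to be. For a simple game $v$, we show that the least variance inflation factor of a model whose $R^2$ values are within $\varepsilon$ of $v$ is $(\mu(v)^2+o(1))/\varepsilon^2$ as $\varepsilon\to0$, where $\mu(v)$ is the value of a convex problem. For the $k$-out-of-$n$ game, $\mu=\ln\min\{k,n-k+1\}+O(1)$. For random generalized unanimity games whose coalition size and winning threshold are proportional to $n$, we determine $\mu$ up to a polynomial factor, with high probability. For fixed $\varepsilon<1/2$ and large $n$, the worst case over normalized monotone games lies between $1.07^n$ and a constant times $(4/3)^n$.

**Keywords** TU game · Regression game · Multicollinearity · Variance inflation factor · Weighted majority game

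## 1 Introduction

Take a linear regression model whose regressors are divided into $n$ groups, and record the $R^2$ of every coalition of groups. Pintér (2011) calls the resulting table a regression game, and shows that these games are dense among the monotone games. His construction, however, lets the regressors become perfectly collinear. Can this be avoided? More precisely, how much multicollinearity does a table of $R^2$ values force on every model behind it?

We measure multicollinearity by the variance inflation factor. Let $\mathrm{VIF}_\varepsilon(v)$ be the least one needed to reproduce the game $v$ within $\varepsilon$, with no limit on the group sizes. *Our first main result* is that, for every simple game, $\varepsilon^2\,\mathrm{VIF}_\varepsilon(v)$ converges as $\varepsilon\to0$, and the limit is the square of the value $\mu(v)$ of a convex problem. If no player has a veto or wins alone, we obtain two-sided bounds for every $\varepsilon<1/2$, with constants independent of the game and of $n$.

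We then compute $\mu$ for the two kinds of games from which Pintér's construction is built. *Our second main result* is that the $k$-out-of-$n$ game has $\mu=\ln\min\{k,n-k+1\}+O(1)$. Hence, at a fixed accuracy, simple majority needs variance inflation of order exactly $\ln^2 n$. With one regressor per player and $\varepsilon\le 1/10$, it needs at least order $n^2$.

*Our third main result* gives $\mu$, up to a polynomial factor and with high probability, for random generalized unanimity games in the proportional regime. Here $\mu$ is exponential in $n$. So there are tables for which merely knowing which entries are below $0.49$ and which are above $0.51$ proves that the variance inflation is exponentially large.

The closest statistical work is the following. Cover and Van Campenhout (1977) showed that all monotone orderings of feature subsets occur in Gaussian classification. Hamilton (1987) and Waller (2011) study how correlated regressors can explain more together than separately. Das and Kempe (2011) bound the submodularity ratio of $R^2$ from below by the smallest eigenvalue of the correlation matrix, which is a necessary condition on the games of well-conditioned models. We know of no earlier matching upper and lower bounds for the collinearity that a prescribed game requires.

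Several of our tools come from complexity theory. A grouped regression model is a metric version of a monotone span program (Karchmer and Wigderson, 1993), and our splits are monotone versions of the solutions of the dual adversary program (Reichardt, 2009). Pitassi and Robere (2017) proved exponential lower bounds on the size of exact monotone span programs. Jeffery (2019) proved a bound of $2^{(\log n)^{2-o(1)}}$ on their witness complexity, which is nearer to our quantity. Variance inflation leads to a different norm, a centered form of the Haagerup tensor norm (see Paulsen, 2002). Other borrowed ideas are credited where they are used.

Section 2 introduces and characterizes the variance inflation of a game. Section 3 treats weighted majority games, and Section 4 treats generalized unanimity games and the worst case.

## 2 Variance inflation

Notation: $N=\{1,\dots,n\}$, and $[\cdot]$ is the indicator of a statement. Random variables are centered and have finite variance, with covariance as the inner product. Every Euclidean space can be realized in this way. For a finite family of vectors, $\operatorname{rad}$ is the radius of its smallest enclosing ball. The center of this ball lies in the convex hull of the family.

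A *simple game* is a monotone $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. Its winning and losing coalitions form the families $\mathcal W$ and $\mathcal L$. It is *nondegenerate* if $\{i\}\in\mathcal L$ and $N\setminus\{i\}\in\mathcal W$ for every $i$.

**Definition 1** A *model* $M$ consists of an explained variable $\eta$ of variance $1$ and finite-dimensional spaces $V_i$, $i\in N$, where $V_i$ is spanned by the regressors of player $i$. Let $P_S$ be the orthogonal projection onto $V_S=\sum_{i\in S}V_i$. The regression game of $M$ is $v_M(S)=\|P_S\eta\|^2$.

**Definition 2** $\mathrm{VIF}(M)=L^2$, where $L\ge1$ is the least number such that
$$\|x_i\|\le L\,\|x_1+\dots+x_n\|\qquad\text{for all } i\in N,\ x_1\in V_1,\dots,x_n\in V_n .$$
If there is no such number, $\mathrm{VIF}(M)=\infty$. For a monotone game $v$ with $v(N)=1$,
$$\mathrm{VIF}_\varepsilon(v)=\inf\{\mathrm{VIF}(M) : |v_M(S)-v(S)|\le\varepsilon\ \text{ for all } S\subseteq N\}.$$

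Equivalently, $\mathrm{VIF}(M)=1/(1-\rho^2)$, where $\rho$ is the largest canonical correlation between one group and the rest. For single regressors this is the usual maximal variance inflation factor. (Fox and Monette (1992) use the product over all canonical correlations instead.) Collinearity inside a group is ignored, since orthogonalizing a group does not change the game. We allow $V_i=\{0\}$, as such a player can be given an independent noise variable.

*Example 1* Let $\eta,\zeta$ be orthonormal, and give two players the regressors $\sqrt\varepsilon\,\eta\pm\sqrt{1-\varepsilon}\,\zeta$. The game is $(\varepsilon,\varepsilon,1)$, within $\varepsilon$ of the unanimity game, and the variance inflation factor is $1/(4\varepsilon(1-\varepsilon))$.

**Definition 3** Let $v$ be a simple game. A real array $X=(X_i(S,T))$, $i\in N$, $S\in\mathcal W$, $T\in\mathcal L$, is *admissible* if $X_i(S,T)=0$ whenever $i\notin S\setminus T$. It is a *split* of $v$ if in addition $\sum_iX_i(S,T)=1$ for all $S,T$.

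Thus a split divides $v(S)-v(T)$ among the players that $S$ has and $T$ lacks. Negative shares are allowed. The *equal split* is $[i\in S\setminus T]/|S\setminus T|$.

**Definition 4** A *factorization* of an array $X$ consists of vectors $a_S\in H$, $b_T\in H'$ in Euclidean spaces and linear contractions $A_i:H\to H'$ with $X_i(S,T)=\langle A_ia_S,b_T\rangle$. Taking infima over factorizations, put
$$\|X\|=\inf\ \max_S\|a_S\|\max_T\|b_T\|,\qquad \|X\|_0=\inf\ \operatorname{rad}(a_S)\operatorname{rad}(b_T).$$
Finally, let $\mu(v)=\inf\{\|X\|_0: X\text{ is a split of }v\}$.

We regard a matrix $G(S,T)$ as an array that does not depend on $i$. Then $\|G\|$ is the usual factorization norm, defined through $G(S,T)=\langle a_S,b_T\rangle$.

It is enough to define a split for minimal winning $S$. Any other winning coalition can copy the entries of a minimal winning subset, and this increases neither quantity in Definition 4.

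**Theorem 1** *Let $v$ be a simple game.*

1. $\lim_{\varepsilon\to0}\varepsilon\sqrt{\mathrm{VIF}_\varepsilon(v)}=\mu(v)$.
2. *If $v$ is nondegenerate and $0<\varepsilon<1/2$, then*
$$\frac{(1-\varepsilon)(1-2\varepsilon)}{1+2\varepsilon}\cdot\frac{\mu(v)}\varepsilon\ \le\ \sqrt{\mathrm{VIF}_\varepsilon(v)}\ \le\ 1+(1+\varepsilon)\frac{\mu(v)}{\varepsilon}.$$
3. *If $X$ is a split of $v$ and $0<\varepsilon<1/2$, then $\sqrt{\mathrm{VIF}_\varepsilon(v)}\le1+(1+\varepsilon)\|X\|/\varepsilon$.*

The proof rests on three lemmata. In them $0<\varepsilon<1/2$ and $\delta=\varepsilon/(1-\varepsilon)<1$.

**Lemma 1** *$\|\cdot\|$ is a norm that dominates the absolute value of every entry, and $\|\cdot\|_0\le\|\cdot\|$ is a seminorm. Moreover, $\|X\|\le\sum_i\|X_i\|$, and the entrywise product with a matrix satisfies $\|GX\|\le\|G\|\|X\|$. If $v$ is nondegenerate and $X$ is admissible, then $\|X\|\le4\|X\|_0$.*

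*Proof* If $\lambda>\|X\|$, rescaling gives a factorization with both maxima at most $\sqrt\lambda$. The same holds for $\|X\|_0$ and the radii. Direct sums of such factorizations give the triangle inequalities, and hence the bound by $\sum_i\|X_i\|$. Tensor products give the product inequality, and the bound on the entries is the Cauchy–Schwarz inequality.

For the last claim take a factorization with radii at most $\sqrt\lambda$ and centers $a,b$. By admissibility,
$$X_i(S,T)=\langle A_i(a_S-a_{N\setminus\{i\}}),\,b_T-b_{\{i\}}\rangle .$$
The vector $(\sqrt\lambda,a_S-a)$ has length at most $\sqrt{2\lambda}$. The map $(t,p)\mapsto p-t(a_{N\setminus\{i\}}-a)/\sqrt\lambda$ sends it to $a_S-a_{N\setminus\{i\}}$ and has norm at most $\sqrt2$. Doing the same for $b_T$ gives $\|X\|\le4\lambda$. ∎

In particular, $\mu(v)$ is the infimum of a convex function over an affine space.

**Lemma 2** *Let $v_M$ be within $\varepsilon$ of the simple game $v$, and let $\mathrm{VIF}(M)=L^2<\infty$. If $v$ is nondegenerate, then $\mu(v)\le\delta L\frac{1+3\delta}{1-\delta}$. In every case, $\mu(v)\le\delta L\big(1+\frac{3\sqrt\delta}{1-\delta}\big)$.*

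*Proof* The sum of the $V_i$ is direct. Let $E_ix$ be the $V_i$-component of $P_Nx$, so that $E_i$ has operator norm at most $L$. For $S\in\mathcal W$ and $T\in\mathcal L$ put
$$p_S=\frac{P_S\eta}{v_M(S)},\qquad q_T=\frac{\eta-P_T\eta}{1-v_M(T)},\qquad X_i(S,T)=\langle E_ip_S,q_T\rangle .$$
The vectors $p_S-\eta$ and $q_T-\eta$ are orthogonal to $\eta$ and have length at most $\sqrt\delta$. Hence $\|X\|_0\le\delta L$. Since $p_S\in V_S$ and $q_T\perp V_T$, the array $X$ is admissible.

We have $\sum_iX_i=1+G$, where $G(S,T)=\langle p_S-\eta,q_T-\eta\rangle$ satisfies $\|G\|\le\delta$. Therefore $X/(1+G)=X+\sum_{h\ge1}(-G)^hX$ is a split, and
$$\mu(v)\le\delta L+\frac{\delta}{1-\delta}\|X\| .\tag{1}$$
In the nondegenerate case Lemma 1 gives $\|X\|\le4\delta L$, which proves the first claim.

If $v$ has a dictator, giving her the whole share shows that $\mu(v)=0$. Otherwise, for each $i$, either $N\setminus\{i\}$ wins or $\{i\}$ loses. So in $X_i$ we may replace either $p_S$ by $p_S-p_{N\setminus\{i\}}$ or $q_T$ by $q_T-q_{\{i\}}$.

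The vector $(1,(p_S-\eta)/\sqrt\delta)\in\mathbb R\oplus\eta^\perp$ has length at most $\sqrt2$. A contraction independent of $S$ sends it to $p_S$. As in Lemma 1, a map of norm at most $\sqrt{2\delta}$ sends it to $p_S-p_{N\setminus\{i\}}$. The same holds for $q_T$. Thus $\|X\|\le2\sqrt{2\delta}\,L$, and (1) gives the second claim. ∎

The next lemma turns a split back into a model without losing a constant factor.

**Lemma 3** *Suppose that a split of $v$ has a factorization with centers $a,b$ and radii at most $\sqrt\lambda$, where $\lambda>0$. Then*
$$\sqrt{\mathrm{VIF}_\varepsilon(v)}\le1+2\lambda'+\lambda/\delta$$
*with $\lambda'=\max\{\|a\|^2,\|b\|^2\}$. If $v$ is nondegenerate, this also holds with $\lambda'=\lambda$.*

*Proof* By compressing the $A_i$, we may assume that the $a_S$ span $H$ and the $b_T$ span $H'$. Admissibility then gives $A_ia_S=0$ for $i\notin S$, and $A_i^*b_T=0$ for $i\in T$.

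The singular value decomposition gives $A_i=D_i^*C_i$, where $C_i:H\to V_i$ and $D_i:H'\to V_i$ are contractions into a Euclidean space $V_i$, with $\ker C_i=\ker A_i$ and $\ker D_i=\ker A_i^*$. Let $V$ be the orthogonal sum of the $V_i$, and let $C=(C_i)$, $D=(D_i)$. Then
$$Ca_S\in V_S,\qquad Db_T\perp V_T,\qquad\langle Ca_S,Db_T\rangle=1 .$$

Put $\eta=Ca$ and $c=Db$. Let $H_0$ and $H_0'$ be the spans of the vectors $a_S-a$ and $b_T-b$, and let $D_0$ be the restriction of $D$ to $H_0'$. Since $a$ and $b$ are convex combinations of the $a_S$ and the $b_T$,
$$\langle\eta,c\rangle=1,\qquad CH_0\perp c,\qquad D_0^*C=0 .$$
The components satisfy $\|\eta_i\|^2,\|c_i\|^2\le\lambda'$. In the nondegenerate case this follows from $\eta_i=C_i(a-a_{N\setminus\{i\}})$ and $c_i=D_i(b-b_{\{i\}})$.

The inner product used so far is auxiliary. We define the variance on $V$ by
$$\operatorname{var}(x)=\langle x,c\rangle^2+\frac\lambda\delta\|D_0^*x\|^2+\min\Big\{\|z\|^2+\langle z,c\rangle^2+\frac\delta\lambda\|p\|^2\Big\},\tag{2}$$
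where the minimum is over all decompositions $x=z+t\eta+Cp$ with $z\in V$, $t\in\mathbb R$, $p\in H_0$. This is a quadratic form, because partial minimization of a nonnegative quadratic form yields one.

Let $L=1+2\lambda'+\lambda/\delta$. In any decomposition $t=\langle x,c\rangle-\langle z,c\rangle$. For the minimizing one, the Cauchy–Schwarz inequality gives
$$\|x_i\|\le\|z\|+\sqrt{\lambda'}\big(|\langle x,c\rangle|+|\langle z,c\rangle|\big)+\|p\|\le\sqrt{L\operatorname{var}(x)} .$$
In particular, (2) is positive definite. Taking $z=x_i$ in the formula for $\operatorname{var}(x_i)$ gives $\operatorname{var}(x_i)\le L\|x_i\|^2$. Hence $\operatorname{var}(x_i)\le L^2\operatorname{var}(x)$, so the resulting model $M$ has $\mathrm{VIF}(M)\le L^2$.

Adding a multiple of $\eta$ to $x$ changes only the first term of (2). Therefore $\operatorname{var}(\eta)=1$ and $\operatorname{cov}(x,\eta)=\langle x,c\rangle$. It follows that $v_M(S)$ is the supremum of $\langle x,c\rangle^2/\operatorname{var}(x)$ over nonzero $x\in V_S$.

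If $S$ wins, then $x=Ca_S=\eta+C(a_S-a)$ has $\langle x,c\rangle=1$ and $\operatorname{var}(x)\le1+\delta$. So $v_M(S)\ge1-\varepsilon$.

If $T$ loses and $x\in V_T$, then $\langle x,c\rangle=-\langle D_0^*x,b_T-b\rangle$. So $\operatorname{var}(x)\ge(1+1/\delta)\langle x,c\rangle^2$, and $v_M(T)\le\varepsilon$. ∎

*Proof (of Theorem 1)* Lemma 2 gives the lower bounds in points 1 and 2. Lemma 3, applied for each $\lambda>\mu(v)$, gives the upper bounds, since $2+1/\delta=(1+\varepsilon)/\varepsilon$. For point 3, take $\lambda>\|X\|$ and a factorization whose vectors have length at most $\sqrt\lambda$. Its radii and the lengths of its centers are at most $\sqrt\lambda$, so Lemma 3 applies again. ∎

## 3 Weighted majority games

In the weighted majority game $[q;w]$ a coalition $S$ wins if $w(S)=\sum_{i\in S}w_i\ge q$. We take the weights to be nonnegative integers and $q$ to be an integer with $1\le q\le w(N)$. The game with unit weights and quota $k$ is denoted by $v_{k,n}$. These symmetric games are the starting point of Lemma 7 in Pintér (2011).

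**Theorem 2** *Every game $[q;w]$ has $\mu\le\ln q+4$, whatever the number of players. Furthermore, with $r=\min\{k,n-k+1\}$,*
$$\ln r-1\le\mu(v_{k,n})\le\ln r+4 .$$

We prove the two bounds separately.

**Lemma 4** *The game $[q;w]$ has a split $X$ with $\|X\|\le\ln q+4$.*

*Proof* Capping the weights at $q$ does not change the game, so assume $w_i\le q$. We consider only minimal winning $S$, for which $w(S)\le2q$. Put
$$Y_i(S,T)=w_i[i\in S\setminus T],\qquad G^\theta(S,T)=e^{-\theta w(S\setminus T)} .$$
Then $X=Y/w(S\setminus T)=\int_0^\infty G^\theta Y\,d\theta$ is a split. We bound the integrand in two ways.

For each $i$ with $w_i>0$, take unit vectors $u_{i,0},u_{i,1}\in\mathbb R^2$ with inner product $\rho_i=e^{-\theta w_i/2}$. Let $\Phi_S=\bigotimes_iu_{i,[i\in S]}$. Since $2w(S\setminus T)=w(S\triangle T)+w(S)-w(T)$,
$$G^\theta(S,T)=e^{-\theta/2}\,e^{-\theta(w(S)-q)/2}\,e^{-\theta(q-1-w(T))/2}\,\langle\Phi_S,\Phi_T\rangle .\tag{3}$$
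The two middle factors are at most $1$, so $\|G^\theta\|\le e^{-\theta/2}$.

Let $u^*_{i,0},u^*_{i,1}$ be the dual basis. Let $B_i$ act on the $i$th tensor factor by $x\mapsto w_i\rho_i\langle x,u^*_{i,1}\rangle u^*_{i,0}$ and as the identity on the others, with $B_i=0$ if $w_i=0$. Then $\langle B_i\Phi_S,\Phi_T\rangle=Y_i(S,T)\langle\Phi_S,\Phi_T\rangle$. For $w_i>0$, the norm of $B_i$ is
$$\frac{w_i\rho_i}{1-\rho_i^2}=\frac{w_i}{2\sinh(\theta w_i/2)}\le\frac1\theta .$$
Hence $\|G^\theta Y\|\le e^{-\theta/2}/\theta$.

For the second bound take orthonormal vectors $e_0,\dots,e_n$, and put
$$a_S=\sum_{i\in S}\sqrt{w_i}\,e_i,\qquad b_T=\sqrt q\,e_0+\sum_{i\in T}\sqrt{w_i}\,e_i,\qquad B'_ix=\langle x,e_i\rangle\big(\sqrt{w_i/q}\,e_0-e_i\big).$$
Then $Y_i(S,T)=\langle B_i'a_S,b_T\rangle$. The vectors have length at most $\sqrt{2q}$ and the maps have norm at most $\sqrt2$. So $\|G^\theta Y\|\le\|Y\|\le3q$.

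Cutting the integral at $1/(3q)$ and at $2$, we obtain $\|X\|\le1+\ln(6q)+e^{-1}<\ln q+4$. ∎

For the lower bound, and again in Section 4, we use standard facts about the family $\Omega_k$ of $k$-element coalitions (James, 1978; Filmus, 2016). Put
$$\chi_l(S)=\prod_{h=1}^l\big([2h-1\in S]-[2h\in S]\big).$$
Let $U_l$ be the span of the images of $\chi_l$ under permutations of $N$. The space of functions on $\Omega_k$ is the orthogonal sum of the $U_l$, $0\le l\le\min\{k,n-k\}$. These are pairwise non-isomorphic, absolutely irreducible representations of the symmetric group, of dimensions
$$m_l=\binom nl\frac{n-2l+1}{n-l+1}.\tag{4}$$
The space $U_0+\dots+U_l$ consists of the polynomials of degree at most $l$ in the indicators $[i\in S]$, and has dimension $\binom nl$.

**Lemma 5** *If $n=2k-1$, then $\mu(v_{k,n})\ge\ln k-1$.*

*Proof* Take a split and a factorization with radii at most $\sqrt\lambda$ and centers $a,b$. Restrict them to $S\in\Omega_k$ and $T\in\Omega_{k-1}$. With $\pi$ running over all permutations of $N$, put
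$$\bar a_S=(n!)^{-1/2}(a_{\pi S})_\pi,\qquad \bar b_T=(n!)^{-1/2}(b_{\pi T})_\pi,\qquad\bar A_i=\bigoplus_\pi A_{\pi(i)} .$$
These factorize a permutation-invariant split $X$. The stabilizer of $(S,T)$ is transitive on $S\setminus T$, so $X$ is the equal split.

The Gram matrix of the vectors $\bar a_S-(n!)^{-1/2}(a)_\pi$ is invariant, so it acts on $U_l$ as a scalar $g_l\ge0$. Define $g_l'$ from the $\bar b_T$ in the same way. The diagonal entries of both Gram matrices are at most $\lambda$. Taking traces and using the Cauchy–Schwarz inequality,
$$\sum_lm_l\sqrt{g_lg_l'}\le\lambda\binom nk.\tag{5}$$

Fix $1\le l\le k-1$. Put $s=k-l$ and $J=\{2l-1,\dots,n\}$, so that $|J|=2s+1$. The function
$$f(S)=\chi_{l-1}(S)\,\frac1{|J|}\sum_{h\in J}\big([n\in S]-[h\in S]\big)$$
lies in $U_l$ on both $\Omega_k$ and $\Omega_{k-1}$, and in particular has sum zero. Where $\chi_{l-1}\ne0$ we have $|S\cap J|=s+1$ and $|T\cap J|=s$, respectively. On both families the sum of the squares of $f$ is therefore
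$$Z=2^{l-1}\binom{2s}s\frac s{2s+1}.$$
The zero sums make the centers irrelevant, so
$$\Big|\sum_{S,T}f(S)X_n(S,T)f(T)\Big|\le Z\sqrt{g_lg_l'}.$$

Only pairs with $n\in S\setminus T$ contribute to this sum. Classify them by $y=|(S\setminus T)\cap J|-1$ and by the number $h$ of factors of $\chi_{l-1}$ on which $S$ and $T$ differ. The sum equals
$$-Z\frac s{2s+1}\sum_{y=0}^s\binom sy^2\sum_{h=0}^{l-1}\binom{l-1}h\frac{(-1)^h}{1+y+h}.$$
By the beta integral, the inner sum is $(l-1)!\,y!/(l+y)!$. Also $\binom sy\frac{y!}{(l+y)!}=\frac{s!}{k!}\binom k{s-y}$. Vandermonde's identity now gives
$$\sqrt{g_lg_l'}\ge\frac s{2s+1}\cdot\frac{(l-1)!\,(k+s)!}{k!^2}.$$
By (4), $m_l/\binom nk=2s\,k!\,(k-1)!/(l!\,(k+s)!)$. Substitute these into (5) and use $2s^2/(2s+1)\ge s-\frac12$:
$$\lambda\ge\sum_{l=1}^{k-1}\frac{k-l-1/2}{kl}\ge\sum_{l=1}^k\frac1l-\frac32\ge\ln k-1 .\qquad∎$$

*Proof (of Theorem 2)* The first claim follows from Lemma 4. If $X$ is a split of $v$, then $X_i(N\setminus T,N\setminus S)$ is a split of the dual game with the same seminorm. The dual of $v_{k,n}$ is $v_{n-k+1,n}$, so we may assume $r=k$. Lemma 4 gives the upper bound. Restricting a split to coalitions inside $\{1,\dots,2k-1\}$ gives a split of $v_{k,2k-1}$, so Lemma 5 gives the lower bound. ∎

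The logarithmic rate depends on the players being groups.

**Proposition 1** *Let $2\le k\le n$ and $0<\varepsilon\le1/10$. If $M$ has one regressor per player and $v_M$ is within $\varepsilon$ of $v_{k,n}$, then $\mathrm{VIF}(M)\ge(1-3\varepsilon)(n-k+1)^2/(4\varepsilon)$.*

*Proof* Assume $\mathrm{VIF}(M)<\infty$. Fix $B\in\Omega_{k-2}$ and put $\alpha=v_M(B)$. For $i\notin B$, let $\xi_i$ be the normalized residual of the $i$th regressor on $V_B$. Put $c_i=\langle\xi_i,\eta\rangle$ and $\rho_{ij}=\langle\xi_i,\xi_j\rangle$. Then $c_i^2\le\varepsilon-\alpha$, and for $i\neq j$,
$$1-\varepsilon-\alpha\le\frac{c_i^2+c_j^2-2\rho_{ij}c_ic_j}{1-\rho_{ij}^2}=\frac{(c_i-c_j)^2}{1-\rho_{ij}^2}+\frac{2c_ic_j}{1+\rho_{ij}}.$$
The first expression shows that $1-\rho_{ij}^2\le4\varepsilon/(1-\varepsilon)<1/2$. After changing signs, every $\xi_i$ makes an angle below $45^\circ$ with a fixed one, so all $\rho_{ij}$ are positive. The second expression then gives
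$$1-3\varepsilon\le\frac{(c_i-c_j)^2}{1-\rho_{ij}^2}\le(c_i-c_j)^2\,\mathrm{VIF}(M).$$
Among the $n-k+2$ numbers $c_i$, some two differ by at most $2\sqrt\varepsilon/(n-k+1)$. ∎

## 4 Generalized unanimity games

We start with a bound for all monotone games.

**Proposition 2** *If $v$ is monotone, $v(N)=1$ and $0<\varepsilon<1/2$, then $\mathrm{VIF}_\varepsilon(v)\le121\,(4/3)^n/\varepsilon^2$.*

*Proof* The game $v$ is a convex combination $\sum_h\alpha_hv_h$ of its level games $[v\ge\theta]$, $0<\theta\le1$, which are simple. As in Lemma 2 of Pintér (2011), take the orthogonal sum of models for the $v_h$, with explained variable $\sum_h\sqrt{\alpha_h}\,\eta_h$. This averages the games, and its variance inflation factor is the largest among those of the summands. So we may assume that $v$ is simple.

Give the whole share to the first member of $S\setminus T$:
$$X_i(S,T)=[i\in S][i\notin T]\prod_{h<i}[h\notin S\setminus T].$$
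The matrix $[h\notin S\setminus T]$ has norm at most $2/\sqrt3$, a constant familiar from Matoušek et al. (2020). Indeed, represent $S$ by the plane unit vector at angle $0^\circ$ if $h\in S$ and $60^\circ$ otherwise. Represent $T$ by the one at $30^\circ$ if $h\in T$ and $90^\circ$ otherwise. The inner products are $\frac{\sqrt3}2[h\notin S\setminus T]$.

By Lemma 1, $\|X\|\le\sum_{i=0}^{n-1}(2/\sqrt3)^i\le7(4/3)^{n/2}$. Point 3 of Theorem 1 completes the proof. ∎

A *generalized unanimity game* is a simple game whose minimal winning coalitions have a common size. The decomposition above needs all simple games. The game with minimal winning coalitions $\{1\}$ and $\{2,3\}$ spans an extreme ray of the monotone cone, so generalized unanimity games do not suffice as the generators in Lemma 4 of Pintér (2011). They do suffice to make the variance inflation exponential.

**Definition 5** Fix $0<\kappa<\tau<1$, and put
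$$k=\lfloor\kappa n\rfloor,\qquad t=\lfloor\tau n\rfloor,\qquad d=\left\lceil\binom nk\Big/\binom tk\right\rceil .$$
Draw $S_1,\dots,S_d$ independently and uniformly from $\Omega_k$. In the *random generalized unanimity game*, a coalition wins if it contains some $S_h$.

The number $d$ is chosen so that typical coalitions turn from losing to winning at size about $t$.

**Theorem 3** *Let $v$ be the game of Definition 5. Let $j\le n/2$ be the largest integer with $\binom nj\le d$, and put*
$$\Lambda=\frac{\binom tj\binom{n-k}j}{\binom kj\binom{n-t}j}.$$
*There is a constant $C=C(\kappa,\tau)$ such that, with probability tending to $1$ as $n\to\infty$, $v$ is nondegenerate and $n^{-C}\Lambda\le\mu(v)^2\le n^C\Lambda$.*

Both bounds come from the singular values of the inclusion matrix. For $s\ge k$, let $S\in\Omega_k$ and $T\in\Omega_s$ be independent and uniform. Put
$$x=|S\setminus T|,\qquad\pi_s=\Pr(x=0)=\binom sk\Big/\binom nk,\qquad\Delta(S,T)=[x=0]/\pi_s .$$
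We view kernels on $\Omega_k\times\Omega_s$ also as operators between the $L^2$ spaces of the uniform probability measures.

**Lemma 6** *There is a singular value expansion $\Delta=\sum_{l=0}^{\min\{k,n-s\}}\sigma_lK_l$, where $K_l$ is the kernel of an isometry between the two copies of $U_l$, $K_0=1$, and*
$$\sigma_l^{-2}=\sigma_l(s)^{-2}=\frac{\binom sl\binom{n-k}l}{\binom kl\binom{n-s}l}.$$
*The numbers $\sigma_l(s)$ are nonincreasing in $l$ and in $s$. The kernels $F_l=K_l/(m_l\sigma_l)$ are mutually orthogonal polynomials in $x$, of degree at most $l$, and*
$$F_l(0)=1,\qquad \mathbb EF_l^2=\frac1{m_l\sigma_l^2},\qquad|F_l(S,T)|\le\frac1{\sigma_l}.$$

*Proof* The operator $\Delta$ averages a function over the $k$-subsets of $T$. It commutes with permutations and sends $\chi_l$ to $\binom kl\binom sl^{-1}\chi_l$. The mean square of $\chi_l$ on $\Omega_s$ is $2^l\binom{n-2l}{s-l}/\binom ns$. Irreducibility now gives the expansion and the formula for $\sigma_l$. Monotonicity is read off from the formula.

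Write $K_l(S,T)=\sum_\varphi\varphi(S)\varphi'(T)$, where $\varphi$ and $\varphi'$ run over corresponding orthonormal bases. By transitivity, $\sum\varphi(S)^2=\sum\varphi'(T)^2=m_l$. Hence $|K_l|\le m_l$. The $K_l$ are orthogonal, and $\mathbb EK_l^2=m_l$.

For fixed $T$, $K_l$ has degree at most $l$ in the indicators of $S$. It is invariant, so averaging over the stabilizer of $T$ expresses it as a polynomial of degree at most $l$ in $x$. Finally, $K_l(0)=\mathbb E(\Delta K_l)=\sigma_lm_l$. ∎

From now on $n$ is large, and implied constants depend only on $\kappa$ and $\tau$. Let $H_2$ be the binary entropy. By Stirling's formula $j/n\to\iota$, where $\iota\le1/2$ solves
$$H_2(\iota)=H_2(\kappa)-\tau H_2\Big(\frac\kappa\tau\Big)=H_2(\tau)-(1-\kappa)H_2\Big(\frac{\tau-\kappa}{1-\kappa}\Big).\tag{6}$$
These two expressions and the bound $d\ge(n/t)^k$ show that $0<\iota<\min\{\kappa,1-\tau\}<1/2$.

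We fix three auxiliary integers:

- $s_0$ is the largest $s$ with $d\pi_s\le1/8$;
- $s_1$ is the largest $s$ with $d\pi_s\le n$;
- $p<j$ is the largest integer with $\binom n{p+1}\le d/n^2$.

Since $1\le d\pi_t\le2$ and $\pi_{s-1}/\pi_s\le1-k/n$, we have $s_0=t-O(1)$ and $s_1=t+O(\log n)$. Since $\iota<1/2$, we have $p=j-O(\log n)$ and $d/m_p\le n^{O(1)}$. Near $(j,t)$, a unit change in $l$ or $s$ changes $\sigma_l(s)$ by a bounded factor. As $\Lambda=\sigma_j(t)^{-2}$, it follows that
$$\sigma_{p+1}(s_0)^{-2}\ge n^{-O(1)}\Lambda,\qquad\sigma_p(s_1)^{-2}\le n^{O(1)}\Lambda.\tag{7}$$

**Lemma 7** *With probability tending to $1$, the following hold.*

*(a) Every losing coalition has at most $s_1$ members.*

*(b) For all $T\subseteq N$ and all $y$, the number of indices $h$ with $|S_h\setminus T|=y$ is at most $6d\Pr_S(|S\setminus T|=y)+2n$.*

*(c) Every $f$ on $\Omega_k$ of degree at most $p+1$ satisfies $\frac1d\sum_hf(S_h)^2\le2\,\mathbb Ef^2$.*

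*Proof* A coalition with more than $s_1$ members loses with probability at most $e^{-n}$. A union bound gives (a).

A binomial variable $Z$ satisfies $\Pr(Z\ge z)\le2^{-z}$ for $z\ge6\,\mathbb EZ$ (Mitzenmacher and Upfal, 2005, Theorem 4.4). A union bound over $T$ and $y$ gives (b).

For (c) we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It says that if $d$ independent positive semidefinite $B\times B$ matrices have mean $I$ and operator norm at most $R$, then their sum has operator norm above $2d$ with probability at most $B(e/4)^{d/R}$. Apply it to $\phi(S_h)\phi(S_h)^\top$, where $\phi$ lists an orthonormal basis of the functions of degree at most $p+1$. By transitivity we can take $R=B=\binom n{p+1}$. Then $B\le2^n$ and $d/R\ge n^2$. ∎

For the lower bound we use a kernel that is large overall but small on each rectangle $\{(S,T):i\in S\setminus T\}$, as in Razborov (1990) and in the adversary method. We obtain it by truncating a likelihood ratio to low degrees, an idea known from pseudo-calibration (Barak et al., 2019).

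**Lemma 8** *If (c) holds, every split $X$ of $v$ satisfies $\|X\|\ge1/(3n\,\sigma_{p+1}(s_0))$.*

*Proof* Take $s=s_0$, and put
$$\Gamma=\sum_{l\le p}\sigma_lK_l,\qquad g(T)=\frac1d\sum_h\Gamma(S_h,T).$$
Then $\mathbb Eg=1$. The function $(\Gamma g)(S)=\mathbb E_T\,\Gamma(S,T)g(T)$ has degree at most $p$, and $\Gamma$ is a contraction. So (c) gives
$$\mathbb Eg^2=\frac1d\sum_h(\Gamma g)(S_h)\le\sqrt{2\,\mathbb Eg^2},$$
that is, $\mathbb Eg^2\le2$. A uniform $T\in\Omega_s$ wins with probability at most $d\pi_s\le1/8$. By the Cauchy–Schwarz inequality, $\mathbb E\big(g\,[T\in\mathcal L]\big)\ge1/2$.

Put $\Gamma_i=[i\in S]\,\Gamma\,[i\notin T]$. Its range consists of functions of $S$ of degree at most $p+1$. Since $\Delta$ vanishes when $i\in S\setminus T$, we also have $\Gamma_i=[i\in S](\Gamma-\Delta)[i\notin T]$. So $\Gamma_i$ has operator norm at most $\sigma_{p+1}$.

Take any factorization of $X$. Set $b(T)=b_T$ for losing $T$, and $b(T)=0$ otherwise. Applying (c) to each coordinate of $\Gamma_ib$, we get
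$$\frac12\le\mathbb E\big(g\,[T\in\mathcal L]\big)=\sum_i\frac1d\sum_h\big\langle A_ia_{S_h},(\Gamma_ib)(S_h)\big\rangle\le n\sqrt2\,\sigma_{p+1}\max_S\|a_S\|\max_T\|b_T\| .\qquad∎$$

**Lemma 9** *If (a) and (b) hold, the equal split, taken on the minimal winning coalitions, satisfies $\|X\|\le n^{O(1)}/\sigma_p(s_1)$.*

*Proof* By Lemma 1 and (a), it suffices to prove this bound, for each $s\le s_1$, for the matrix $1/x$ with rows $S_h$ and with the losing $T\in\Omega_s$ as columns. If $s<k$, integrating (3) with unit weights and $q=k$ bounds its norm by $2$.

Let $s\ge k$. By Lemma 6, $Q_l=(F_{l-1}-F_l)/x$ is a polynomial in $x$ of degree at most $l-1$. For $x\ge1$,
$$\frac1x=\sum_{l=1}^pQ_l+\frac{F_p}x.\tag{8}$$

First consider $Q_l$ on all of $\Omega_k\times\Omega_s$, and put $B=\binom n{l-1}$. Expand $Q_l(\cdot,T)$ in an orthonormal basis of the functions of degree at most $l-1$. By transitivity, the vector of basis values at any $S$ has squared length $B$, and the coefficient vector for any $T$ has squared length $\mathbb EQ_l^2$. Thus
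$$Q_l(0)^2\le\|Q_l\|^2\le B\,\mathbb EQ_l^2 .$$
Since $\pi_sB\le1/n\le1/2$, the event $x=0$ contributes at most half of $\mathbb EQ_l^2$. Outside this event $|Q_l|\le|F_{l-1}-F_l|$. By Lemma 6 and (4),
$$\|Q_l\|^2\le2B\left(\frac1{m_{l-1}\sigma_{l-1}^2}+\frac1{m_l\sigma_l^2}\right)\le\frac{4(n+1)}{\sigma_p^2}.$$

For the last term of (8), the norm of a matrix is at most the largest Euclidean length of its columns, as one sees by taking the $a_S$ orthonormal. Hence (b) and Lemma 6 give
$$\|F_p/x\|^2\le\max_T\sum_hF_p(S_h,T)^2\le\frac{6d/m_p+2n(n+1)}{\sigma_p^2}\le\frac{n^{O(1)}}{\sigma_p^2}.$$
Finally, $\sigma_p(s)\ge\sigma_p(s_1)$. ∎

*Proof (of Theorem 3)* Assume (a), (b) and (c). Since $k\ge2$ and $s_1<n-1$, the game is nondegenerate. By Lemma 1, $\|X\|/4\le\|X\|_0\le\|X\|$ for every split. Lemmata 8 and 9 and the estimates (7) complete the proof. ∎

We collect the consequences for a fixed accuracy.

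**Corollary 1** *Fix $0<\varepsilon<1/2$, and consider games with $v(N)=1$. For large $n$:*

1. *The simple majority game has $\mathrm{VIF}_\varepsilon=\Theta(\ln^2n)$, and every symmetric monotone game has $\mathrm{VIF}_\varepsilon=O(\ln^2n)$.*
2. *Some generalized unanimity game has $\mathrm{VIF}_\varepsilon\ge1.07^n$, and every monotone game has $\mathrm{VIF}_\varepsilon=O((4/3)^n)$.*

*Proof* Point 1 follows from Theorems 1 and 2 and Lemma 4, together with the first paragraph of the proof of Proposition 2.

For point 2 take $\kappa=0.4$ and $\tau=0.6$. Then (6) gives $H_2(\iota)>0.4199>H_2(0.085)$, so $\iota>0.085$. Moreover,
$$\Lambda\ge\left(\frac{t(n-k)}{k(n-t)}\right)^j=\big(9/4+o(1)\big)^j,$$
and $(9/4)^{0.085}>1.071$. Now apply Theorems 1 and 3 and Proposition 2. ∎

We have not determined the exact base of the worst case in point 2. The corollary does answer the opening question: *symmetric monotone games can be approximated with variance inflation of order $\ln^2n$, but no construction can approximate all monotone games without exponential multicollinearity.*

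## References

Barak B, Hopkins SB, Kelner J, Kothari PK, Moitra A, Potechin A (2019) A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM Journal on Computing 48:687–735

Cover TM, Van Campenhout JM (1977) On the possible orderings in the measurement selection problem. IEEE Transactions on Systems, Man, and Cybernetics 7:657–661

Das A, Kempe D (2011) Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. arXiv:1102.3975

Filmus Y (2016) An orthogonal basis for functions over a slice of the Boolean hypercube. Electronic Journal of Combinatorics 23:P1.23

Fox J, Monette G (1992) Generalized collinearity diagnostics. Journal of the American Statistical Association 87:178–183

Hamilton D (1987) Sometimes $R^2>r^2_{yx_1}+r^2_{yx_2}$: correlated variables are not always redundant. The American Statistician 41:129–132

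James GD (1978) The representation theory of the symmetric groups. Lecture Notes in Mathematics, vol 682, Springer

Jeffery S (2019) Span programs and quantum space complexity. arXiv:1908.04232

Karchmer M, Wigderson A (1993) On span programs. In: Proceedings of the 8th Structure in Complexity Theory Conference, pp 102–111

Matoušek J, Nikolov A, Talwar K (2020) Factorization norms and hereditary discrepancy. International Mathematics Research Notices 2020:751–780

Mitzenmacher M, Upfal E (2005) Probability and computing. Cambridge University Press

Paulsen V (2002) Completely bounded maps and operator algebras. Cambridge University Press

Pintér M (2011) Regression games. Annals of Operations Research 186:263–274

Pitassi T, Robere R (2017) Strongly exponential lower bounds for monotone computation. In: Proceedings of the 49th ACM Symposium on Theory of Computing, pp 1246–1255

Razborov AA (1990) Applications of matrix methods to the theory of lower bounds in computational complexity. Combinatorica 10:81–93

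Reichardt BW (2009) Span programs and quantum query complexity: the general adversary bound is nearly tight for every boolean function. arXiv:0904.2759

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12:389–434

Waller NG (2011) The geometry of enhancement in multiple regression. Psychometrika 76:634–649
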